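# On-Line Tracking of Monotone or Proximally Stable Generalized Equations without Strong Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zavala and Anitescu proved that one linear complementarity problem (LCP) per time step tracks a strongly regular solution path with error $O(\Delta t^2)$. We replace strong regularity by either of two conditions: the problem is monotone with a bounded selection of solutions, or the path is continuous, isolated, and has a nonexpansive local resolvent. The second condition includes strong regularity. The first allows singular, nonunique, and discontinuous solutions. Our algorithms solve at most one inexact LCP per step and use cutting planes. For paths of finite length, the residual is $O(\Delta t^2)$ outside any prescribed fraction of the steps. In the monotone case, the trade-off between residual and fraction is optimal up to dimension-dependent factors. For $C^\infty$ data, a buffered variant attains a residual of any prescribed order at every step after a vanishing start-up time. The same holds for the distance to the solution if the data are analytic and the solution is unique. All constants depend on the dimension.

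**Key words.** generalized equations, on-line optimization, complementarity, degeneracy, cutting planes

**AMS subject classifications.** 49J53, 65K15, 90C30, 90C31, 90C33

## 1. Introduction

An on-line optimization method receives new data every $\Delta t$ units of time and can do only a limited amount of work in between. Its iterates follow a moving solution, and the basic question is how their error depends on $\Delta t$.

Zavala and Anitescu [20, Theorem 3.2] answered this question for generalized equations (GEs), which include the optimality conditions of nonlinear programming (NLP). They showed that one inexact LCP per step keeps the error at $O(\Delta t^2)$, even when the active set changes. Their hypothesis is strong regularity [14] along the whole path. It is lost when active constraints become dependent, when a reduced Hessian becomes singular, or when the solution jumps, as it does in parametric linear programming. One such time is enough to void the estimate.

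Later work has changed the order or the subproblem while keeping a regularity hypothesis. Dontchev, Krastanov, Rockafellar, and Veliov [4] obtain $O(\Delta t^4)$ with two linearized problems per step. Hours and Jones [9] obtain a first-order estimate with a splitting method. Both assume strong regularity. Kungurtsev and Jäschke [11] allow dependent constraints but keep a strong second-order condition. Roubal and Valdman [16] obtain $o(\Delta t)$ under uniform subregularity and semismoothness. The path-length bounds of Hadiji, Sachs, and Guzmán [8] require a contractive iteration.

Without such hypotheses, the guarantees known to us are much weaker. For merely convex problems that are Lipschitz in time, Kamijima, Marumo, and Takeda [10] bound the objective gap by $O(\Delta t^{2/3})$. Their method uses only first-order information, and their bound, unlike ours, is independent of the dimension.

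We show that one LCP per step remains sufficient when strong regularity fails. We assume either monotonicity with bounded solutions or a local condition weaker than strong regularity (Assumption 2). There are two main results.

1. If some solution path has finite length, the residual is $O(\Delta t^2/\varepsilon^2)$ at all but a fraction $\varepsilon$ of the steps (Theorem 4.1). No derivative in time is needed. In the monotone case the dependence on $\Delta t$ and $\varepsilon$ is optimal (Proposition 4.2). Under the hypotheses of [20], no step is exceptional and the estimate of that paper is recovered.
2. If the data are $C^\infty$, a residual of any prescribed order is attained at every step after a vanishing start-up time, with no assumption on the length of the path (Theorem 4.4). For analytic data with unique solutions, the distance to the solution is also of any prescribed order.

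Several ingredients are borrowed. Separating an iterate from the solutions by a regularized Newton step is an idea of Solodov and Svaiter [18]. Pennanen [13] treated monotone and strongly regular mappings together through their resolvents. Shallow ellipsoid cuts are classical [7]; see [12] for ellipsoids in variational inequalities and [6] for shallow cuts with drifting data. Our mistake bound was suggested by convex body chasing [1, 17]. Extrapolating the data and computing ahead of time appear in [2, 21], and the reduction from smooth to semialgebraic data follows Yomdin's method [19].

Section 2 introduces the assumptions and the subproblem, and Section 3 develops the cutting-plane procedure. The tracking theorems are proved in Section 4 and applied to NLP in Section 5. An example and conclusions follow.

## 2. Generalized Equations

Let $K\subseteq\mathbb R^n$ be a polyhedral convex set with normal cone $\mathcal N_K$. For $t\in[0,1]$ we consider

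$$0\in \mathcal T_t(w):=F(w,t)+\mathcal N_K(w). \tag{2.1}$$

The sampling times are $t_k=k\Delta t$, and the residual is $\operatorname{res}(w,t)=\operatorname{dist}(0,\mathcal T_t(w))$. Norms are Euclidean unless marked, and $B(a,R)$ is a closed ball.

**Assumption 1.** *$F$ and $F_w=\nabla_wF$ are continuous on $\mathbb R^n\times[0,1]$, and $F_w(\cdot,t)$ is Lipschitz on bounded sets, uniformly in $t$.*

### 2.1. The Nonlinear Equation Case

We first describe the idea informally for $K=\mathbb R^n$ and monotone $F$. Restrict the Newton step from $z$ to a box of half-width $\delta$, and call the result $y$. The linearization error is $O(\delta^2)$. So either $F(y,t)=O(\delta^2)$, or $F(y,t)$ is close to minus the multiplier of the box. In the second case, monotonicity shows that the hyperplane through $y$ normal to $F(y,t)$ separates $z$ from all solutions, with a margin of order $\delta$.

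It remains to choose the points $z$ so that the second case is rare. Suppose the solution travels a distance $\ell$ in a ball of radius $D$. The usual analysis of projections onto the hyperplanes allows about $D(\ell+D)/\delta^2$ occurrences, which says nothing when $\delta=O(\Delta t)$. Section 3 reduces the count to $O((\ell+D)/\delta)$.

### 2.2. Proximal Stability

**Definition 2.1.** *A solution $u$ of (2.1) at time $t$ is $(\rho,R)$-stable if, for every $\zeta\in B(u,R)$, the inclusion $\zeta\in y+\rho\mathcal T_t(y)$ has exactly one solution $y=\mathcal J_t(\zeta)$ in $B(u,R)$, and $\mathcal J_t$ is nonexpansive.*

We have $\mathcal J_t(u)=u$, so the property persists when $R$ is reduced. Let $v\in\mathcal T_t(y)$ and $v'\in\mathcal T_t(y')$, with $y,y',y+\rho v,y'+\rho v'\in B(u,R)$. Squaring the nonexpansiveness inequality shows that it is equivalent to

$$(v-v')^T(y-y')\ge-\tfrac\rho2\|v-v'\|^2. \tag{2.2}$$

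**Assumption 2.** *There are solutions $w_t^*$ of (2.1), $t\in[0,1]$, in a known ball $B(a_0,D)$, and one of the following holds.*

* **(M)** *$F(\cdot,t)$ is monotone on $K$ for every $t$.*
* **(I)** *The path $w_t^*$ is continuous, and there are $\rho,R>0$ such that each $w_t^*$ is $(\rho,R)$-stable and is the only solution in $B(w_t^*,R)$.*

A solution is *strongly regular* if the linearization of the GE there, perturbed by a small vector, has a locally unique solution that is Lipschitz in the perturbation. We use Robinson's theorem [14, Theorem 2.1] in the following form. Near a strongly regular solution of $0\in\Phi(w,\omega)+\mathcal N_K(w)$, with $\Phi$ and $\Phi_w$ continuous, there is a locally unique solution $w(\omega)$, and
$$\|w(\omega)-w(\omega')\|\le \text{const}\cdot\|\Phi(w(\omega'),\omega)-\Phi(w(\omega'),\omega')\|.$$

**Lemma 2.2.** *Let Assumption 1 hold.*

*(i) Under (M), every solution is $(\rho,R)$-stable for all $\rho,R>0$.*

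*(ii) A continuous path of strongly regular solutions satisfies (I), and there are $L_\psi,\epsilon_0>0$ such that*

$$\|y-w_t^*\|\le L_\psi\operatorname{res}(y,t)\quad\text{if } y\in B(w_t^*,R),\ \operatorname{res}(y,t)\le\epsilon_0. \tag{2.3}$$

*If $F$ is locally Lipschitz in $t$, uniformly on bounded sets, the path is Lipschitz.*

*Proof.* Under (M), $\mathcal T_t$ is maximal monotone, so its resolvents are everywhere defined and nonexpansive [15, Chapter 12]. This gives (i).

For (ii), apply Robinson's theorem with parameter $(t,v)$ and use compactness of $[0,1]$. We obtain $L_\psi,\epsilon_0,R_0$ such that, for $\|v\|\le\epsilon_0$, the inclusion $v\in\mathcal T_t(y)$ has exactly one solution $S_t(v)$ in $B(w_t^*,R_0)$, and $S_t$ is $L_\psi$-Lipschitz. This gives isolation and (2.3). The same theorem gives the last assertion.

Take $\rho=2L_\psi$ and $R=\min\{R_0,L_\psi\epsilon_0\}$, and let $\zeta\in B(w_t^*,R)$. Any solution $y\in B(w_t^*,R)$ of the resolvent inclusion equals $S_t(v)$, where $v=(\zeta-y)/\rho\in B(0,\epsilon_0)$. The map $v\mapsto(\zeta-S_t(v))/\rho$ is a contraction of $B(0,\epsilon_0)$, so it has exactly one fixed point. For two values of $\zeta$,
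$$\|\zeta-\zeta'\|\ge\rho\|v-v'\|-\|y-y'\|\ge\|y-y'\|.$$
Taking $\zeta'=w_t^*$ shows that $y\in B(w_t^*,R)$. ∎

We now fix the constants. In case (M) put $R=32D$. In both cases let $L$ be strictly larger than a common Lipschitz constant of $F_w(\cdot,t)$ on the balls $B(w_t^*,R)$. By reducing $\rho$ in case (M), or $R$ in case (I), we arrange that

$$32\sqrt n\,L\rho R\le1. \tag{2.4}$$

The initial point is $a_0$ in case (M). In case (I) it is assumed to lie within $R/32$ of $w_0^*$.

In case (I), compactness, isolation, and closedness of the graph of $(w,t)\mapsto\mathcal T_t(w)$ give $\tau_0>0$ such that

$$y\in B(w_t^*,R),\ \operatorname{res}(y,t)\le\tau_0\quad\Longrightarrow\quad\|y-w_t^*\|\le R/32. \tag{2.5}$$

### 2.3. Linearized Generalized Equations

Choose $\delta>0$ with $\sqrt n\,\delta\le R/16$, let $\pi$ be the projection onto $[-\delta,\delta]^n$, and set

$$\tau=48n^{3/2}L\delta^2,\qquad \eta=\frac{\tau\delta}{8R}.$$

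By (2.4), $\rho\eta\le R/256$. A *model* at time $t$ is a $C^1$ map $G$ such that, on $B(w_t^*,R)$, its Jacobian $G'$ is $L$-Lipschitz and $\|G-F(\cdot,t)\|\le\eta$.

**Basic Step.** Given a model $G$, a proposal $\hat z$, and an anchor $a$:

1. Let $z$ be the projection of $\hat z$ onto $\Omega=B(a,R/16)$. If $\|\hat z-z\|\ge\delta/4$, *reject* with $g=(\hat z-z)/\|\hat z-z\|$ and stop.
2. Find $y=z+d$ with $\|d\|\le R/2$ and $r_\epsilon$ with $\|r_\epsilon\|\le nL\delta^2$ such that
$$r_\epsilon\in G(z)+G'(z)d+b+\mathcal N_K(y),\qquad b=\frac{d-\pi(d)}{\rho}. \tag{2.6}$$
3. Put $v=G(y)-G(z)-G'(z)d+r_\epsilon-b$, which belongs to $G(y)+\mathcal N_K(y)$. If $\|v\|\le\tau$, *accept* $y$. Otherwise *reject* with $g=v/\|v\|$.

With the additional variable $s=\pi(d)$, (2.6) is an affine variational inequality over $K\times[-\delta,\delta]^n$. Thus it is the LCP of [20] with $n$ additional bounded variables, and it reduces to that LCP when $\|d\|_\infty\le\delta$.

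**Lemma 2.3.** *Let Assumptions 1 and 2 hold, and let $w_t^*\in\Omega$.*

*(i) Step 2 has a solution with $r_\epsilon=0$.*

*(ii) An accepted point lies in $B(w_t^*,R)$ and has residual at most $2\tau$. The residual is at most $\tau$ if $G=F(\cdot,t)$.*

*(iii) After a rejection, $g^T(\hat z-u)\ge\delta/4$ for every $u\in\Omega$ with $\operatorname{res}(u,t)\le\eta$.*

*Proof.* We have $\|z-w_t^*\|\le R/8$, so (ii) is immediate. For (i), consider on $B(w_t^*,R/4)$ the continuous map

$$y\mapsto\mathcal J_t\Big(z+\pi(y-z)+\rho\big[F(y,t)-G(z)-G'(z)(y-z)\big]\Big).$$

The argument of $\mathcal J_t$ lies within
$$R/8+R/16+\rho(\eta+LR^2/8)\le R/4$$
of $w_t^*$. Hence the map sends the ball into itself and has a fixed point by Brouwer's theorem. This point solves (2.6) with $r_\epsilon=0$ and $\|d\|\le3R/8$.

For a rejection in step 1, (iii) follows from the projection inequality $g^T(z-u)\ge0$. Consider a rejection in step 3, so that $\|v\|>\tau$. Write $s=\pi(d)$ and $\xi=v+b$. Then $d=s+\rho b$ and
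$$\|\xi\|\le\tfrac L2\|d\|^2+nL\delta^2.$$
If $\rho\|b\|\le\sqrt n\delta$, then $\frac L2\|d\|^2\le2nL\delta^2$. Otherwise $\|d\|\le2\rho\|b\|$, and $\frac L2\|d\|^2\le L\rho R\|b\|$. In both cases (2.4) gives

$$\|\xi\|\le\frac{\tau}{16\sqrt n}+\frac{\|b\|}{32\sqrt n}\le\frac{3\|v\|+\|\xi\|}{32\sqrt n},\qquad\text{so}\qquad \|\xi\|\le\frac{\|v\|}{8\sqrt n}.$$

Since $b^Ts=\delta\|b\|_1\ge\delta(\|v\|-\|\xi\|)$ and $\|s\|\le\sqrt n\delta$, we obtain

$$v^T(z-y)=(b-\xi)^Ts+\rho\,v^T(v-\xi)\ge\tfrac34\delta\|v\|+\tfrac78\rho\|v\|^2. \tag{2.7}$$

Let $v_1=v+F(y,t)-G(y)\in\mathcal T_t(y)$, and choose $v_2\in\mathcal T_t(u)$ with $\|v_2\|\le\eta$. The points $y$, $u$, $u+\rho v_2$, and
$$y+\rho v_1=z+s+\rho\xi+\rho(v_1-v)$$
all lie in $B(w_t^*,R)$. For the last one, use $\|\xi\|\le LR^2/4$ and (2.4). Moreover, $\|v_1-v_2-v\|\le2\eta\le\|v\|/4$ and $\|y-u\|\le R$. Thus (2.2) gives

$$v^T(y-u)\ge-2\eta R-\tfrac{25}{32}\rho\|v\|^2\ge-\tfrac14\delta\|v\|-\tfrac{25}{32}\rho\|v\|^2.$$

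Adding (2.7) yields $g^T(z-u)\ge\delta/2$. Since $\|\hat z-z\|<\delta/4$, (iii) follows. ∎

The proof also applies to $\Omega=K\cap B(a,R/16)$. With this choice, (2.6) is a monotone problem whenever (M) holds and $G=F(\cdot,t)$.

## 3. Localization of a Moving Point

Consider the following game in $\mathbb R^N$. In round $i$ we propose $x_i$ and receive a unit vector $g_i$ such that

$$g_i^T(x_i-\theta_i)\ge\gamma \tag{3.1}$$

for an unknown target $\theta_i$. All targets lie in a known ball $B_0$ of radius $D\ge\gamma/2$. We want to bound the number of rounds by the distance that the targets travel.

A bound of this kind follows from convex body chasing [1, 17], with a better dependence on $N$ than ours. Those algorithms compute Steiner points of objects defined by the history of the game. We give a procedure that needs only ellipsoid updates. A single ellipsoid with restarts would lose a factor $\log(D/\gamma)$ in our analysis, so we use several scales.

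Write $E(c,P)=\{c+P^{1/2}x:\|x\|\le1\}$ and $\beta=1/(4N)$.

**Lemma 3.1.** *The set $\{x\in E(c,P):g^T(x-c)\le\beta\sqrt{g^TPg}\}$ lies in an ellipsoid of volume at most $e^{-1/(12N)}\operatorname{vol}E(c,P)$, computable in $O(N^2)$ operations.*

*Proof.* In suitable coordinates the set is $\{\|x\|\le1,\ x_1\le\beta\}$. Its points satisfy $\|x\|^2+(x_1+1)(x_1-\beta)/N\le1$. Completing the square gives, for a suitable $\bar x_1$,

$$(1+\tfrac1N)(x_1-\bar x_1)^2+\sum_{j>1}x_j^2\le1+\tfrac1{2N^2}.$$

The squared volume ratio is at most $\exp(\frac1{2N}-\frac{\ln2}{N})\le e^{-1/(6N)}$. In the original coordinates, $P$ undergoes a rank-one update and a scaling. ∎

Choose $J\ge0$ and positive integers $\Lambda_1,\dots,\Lambda_{J+1}$. Put

$$\gamma_j=\gamma\Lambda_1\cdots\Lambda_j,\qquad m_j=\lfloor12N^2\ln(32N\Lambda_{j+1})\rfloor+1,$$

with $\gamma_0=\gamma$, and require $\gamma_{J+1}\ge2D$.

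**Localization Algorithm.** Maintain ellipsoids $E_j=E(c_j,P_j)$ for the levels $j=0,\dots,J$. At each level the rounds are grouped into *epochs*. A level-$J$ epoch starts with $E_J=B_0$. For $j<J$, a level-$j$ epoch starts with

$$E_j=E(c_{j+1},\,2P_{j+1}+2\gamma_{j+1}^2I)\supseteq E_{j+1}+B(0,\gamma_{j+1}). \tag{3.2}$$

In round $i$:

1. Propose $x_i=c_0$, receive $g_i$, and put $\varphi_i(x)=g_i^T(x-x_i)+\gamma$.
2. Find the largest $j$ with $\varphi_i(c_j)+\beta\sqrt{g_i^TP_jg_i}>\gamma_j$. The index $0$ always qualifies. *Cut* $E_j$ by Lemma 3.1, and end the epochs at all lower levels as *aborted*.
3. End a level-$l$ epoch as *complete* once it contains $m_l$ cuts of $E_l$ or, for $l\ge1$, once it contains $\Lambda_l$ complete epochs of level $l-1$.
4. Replace the ended epochs by new ones, from the top level down.

A cut at level $j$ retains all points of $E_j$ with $\varphi_i\le\gamma_j$. A round costs $O((J+1)N^2)$ operations.

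**Lemma 3.2.** *Assume (3.1).*

*(i) A level-$J$ epoch has at most $S=m_0\prod_{j=1}^J(\Lambda_j+m_j)$ rounds. During a complete one, the targets travel more than $\gamma_J/2$.*

*(ii) Take $\Lambda_j=(16N)^{2^{j+1}}$ and the least $J$ with $\gamma_{J+1}\ge2D$. If $\sum_i\|\theta_i-\theta_{i-1}\|\le\ell$, the number of rounds is at most $256N^2\ln(16N)(\ell+D)/\gamma$.*

*Proof.* A level-$0$ epoch has at most $m_0$ rounds. A level-$j$ epoch consists of at most $\Lambda_j+m_j$ epochs of level $j-1$, because each of them except the last is complete or is aborted by a cut of $E_j$. This gives the bound $S$.

We prove the following claim by induction on $j$: if the initial ellipsoid $A$ of a complete level-$j$ epoch contains its first target $\bar\theta$, then the targets travel more than $\gamma_j/2$ during that epoch.

Suppose they do not. Since $\varphi_i(\theta_i)\le0$, we have $\varphi_i(\bar\theta)\le\gamma_j/2$ in all rounds of the epoch. Let $A^\circ$ be $A$ shrunk about its center by the factor $\beta/2$. In these rounds,

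$$\varphi_i\le2\gamma_{j+1}\quad\text{on }A^\circ. \tag{3.3}$$

For $j=J$ this follows from $\theta_i\in B_0$ and $2D\le\gamma_{J+1}$. For $j<J$, level $j+1$ never qualifies in step 2 during the epoch, so $E_{j+1}$ is unchanged. With $\sigma^2=g_i^TP_{j+1}g_i$, (3.2) then gives

$$\max_{A^\circ}\varphi_i\le\varphi_i(c_{j+1})+\beta(\sigma+\gamma_{j+1})\le2\gamma_{j+1}.$$

Put $\lambda=1/(4\Lambda_{j+1})$ and $Z=(1-\lambda)\bar\theta+\lambda A^\circ\subseteq A$. By (3.3), $\varphi_i\le\gamma_j$ on $Z$. Hence $Z$ and $\bar\theta$ stay in $E_j$ throughout the epoch. Since
$$\operatorname{vol}Z=(32N\Lambda_{j+1})^{-N}\operatorname{vol}A,$$
Lemma 3.1 shows that $E_j$ is cut fewer than $m_j$ times.

For $j=0$ this contradicts completeness. For $j\ge1$ the epoch must contain $\Lambda_j$ complete epochs of level $j-1$. By (3.2), each of them starts with an ellipsoid containing $B(\bar\theta,\gamma_j)$, and therefore its own first target. By induction the targets travel more than $\Lambda_j\gamma_{j-1}/2=\gamma_j/2$, again a contradiction. The claim for $j=J$ proves (i).

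For (ii), note that $m_0\le64N^2\ln(16N)$. For $j\ge1$ we have $\Lambda_{j+1}=\Lambda_j^2$ and $256N^2\le\Lambda_j^{1/2}$, so

$$m_j\le31N^2\ln\Lambda_j\le\Lambda_j^{3/4},\qquad m_j/\Lambda_j\le16^{-j}.$$

Thus $S\le2m_0\gamma_J/\gamma$. There are at most $1+2\ell/\gamma_J$ epochs of level $J$, and $\gamma_J\le2D$. The number of rounds is therefore at most $4m_0(\ell+D)/\gamma$. ∎

## 4. Approximation Results

In both algorithms below, the anchor is $a_0$ in case (M). In case (I) it is the most recently accepted point, or the initial point if none has been accepted.

### 4.1. Paths of Finite Length

Let $\delta=\kappa\Delta t$, where $\kappa$ is a parameter. We use the Localization Algorithm of Lemma 3.2(ii) with $N=n$, $B_0=B(a_0,D)$, and $\gamma=\delta/4$.

**Tracking Algorithm.** Start in *Newton mode*, with $\bar w_{t_0}$ the initial point. For $k=1,2,\dots$:

1. In Newton mode put $\hat z=\bar w_{t_{k-1}}$. In *search mode* let $\hat z$ be the current proposal of the Localization Algorithm.
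2. Apply the Basic Step with $G=F(\cdot,t_k)$.
3. If it accepts $y$, put $\bar w_{t_k}=y$ and keep the mode.
4. If it rejects, put $\bar w_{t_k}=\bar w_{t_{k-1}}$. In search mode, pass $g$ to the Localization Algorithm. Then switch to the other mode.

Each step needs at most one LCP, one Jacobian, and two values of $F$. Rejected steps need $O(n^2\log\log(1/\Delta t))$ further operations.

**Theorem 4.1** (Stability of the Residual). *Let Assumptions 1 and 2 hold, and suppose that $\sum_k\|w^*_{t_k}-w^*_{t_{k-1}}\|\le\ell$ for every $\Delta t$. There is $\kappa_0\ge0$ such that the following hold for each $\kappa>\kappa_0$ and all sufficiently small $\Delta t$. In case (M), $\kappa_0=0$ and it suffices that $\sqrt n\,\kappa\Delta t\le2D$.*

*(i) The bound*

$$\operatorname{res}(\bar w_{t_k},t_k)\le\tau=48n^{3/2}L\kappa^2\Delta t^2 \tag{4.1}$$

*holds at every accepted step, and the number of rejected steps is at most*

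$$Q=1+2048\,n^2\ln(16n)\,\frac{\ell+D}{\kappa\Delta t}. \tag{4.2}$$

*(ii) Suppose, in case (I), that the path is strongly regular and $L_w$-Lipschitz, and that $\kappa>8L_w$. Then $\|\bar w_{t_k}-w_{t_k}^*\|\le L_\psi\tau$ at every accepted step. At most one step after the first accepted one is rejected. If $\|\bar w_{t_0}-w_0^*\|=O(\Delta t^2)$, no step is rejected.*

*Proof.* Consider an initial sequence of steps in which $w_{t_k}^*\in\Omega$. Lemma 2.3(ii) gives (4.1). By Lemma 2.3(iii), the rejections in search mode are rounds of the game (3.1) with targets $w^*_{t_k}$. Lemma 3.2(ii) bounds their number by $(Q-1)/2$. Rejections alternate between the two modes, so there are at most $Q$ in all. In case (M) we always have $w^*_{t_k}\in\Omega$, and (i) follows.

In case (I), choose $\omega>0$ such that $\|w_t^*-w_{t'}^*\|\le R/32$ when $|t-t'|\le\omega$. Choose $\kappa_0$ so that $(Q+1)\Delta t\le\omega$ for $\kappa>\kappa_0$ and small $\Delta t$. We may assume $\tau\le\tau_0$.

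Suppose $w^*_{t_j}\in\Omega$ held at all steps $j<k$. At most $Q$ of them were rejected, so the anchor at step $k$ dates from a time $t_j$ with $k-j\le Q+1$. By (2.5), or by the assumption on the initial point, it lies within $R/32$ of $w^*_{t_j}$. Hence it lies within $R/16$ of $w^*_{t_k}$. Induction proves (i).

The distance bound in (ii) follows from (2.3). By Lemma 2.3(iii), a step is accepted whenever $\|\hat z-w^*_{t_k}\|<\delta/4$. If a Newton-mode proposal was accepted at most two steps earlier, then for small $\Delta t$

$$\|\hat z-w_{t_k}^*\|\le L_\psi\tau+2L_w\Delta t<\kappa\Delta t/4.$$

So an acceptance in Newton mode is followed only by acceptances. After an acceptance in search mode, the first rejection leads to a Newton-mode step that satisfies this inequality. An initial error of order $\Delta t^2$ makes the first step accepted for the same reason. ∎

The next result shows that the exceptional steps cannot be removed under these hypotheses.

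**Proposition 4.2** (Optimality). *Consider a deterministic algorithm that, at step $k$, knows $F(\cdot,t_j)$ for $j<k$ and evaluates $F(\cdot,t_k)$ and its derivative at no more than $m$ points. Let $\delta>0$ and let $k_0\le1/\Delta t$ be a positive integer. There is a problem with $K=\mathbb R$ satisfying Assumption 1 and (M), with $F_w$ $1$-Lipschitz in $w$, solutions in $[0,\delta]$, and $\sum_k|w^*_{t_k}-w^*_{t_{k-1}}|\le k_0\delta$, on which the residual is at least $2^{-2m-5}\delta^2$ at $k_0$ steps.*

*Proof.* Put $c=2^{-2m-5}\delta^2$. At each step $k\le k_0$, start with the interval $[0,\delta]$. Answer a query at or to the left of its midpoint with value $-c$ and derivative $0$, and keep the right half. Answer any other query with value $c$ and derivative $0$, and keep the left half. We may assume that there are $m$ queries, and we treat the output as one more.

The final interval has length $\delta'=2^{-m-1}\delta$. Let $f_k$ equal $-c$ to its left and $c$ to its right, with $f_k''=1$ on its first half and $f_k''=-1$ on its second half. These conditions are compatible because $2c=\delta'^2/4$. The function $f_k$ is nondecreasing, agrees with all answers, and has absolute value $c$ at the output.

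Take any fixed function of this form as $f_0$. Put $F(\cdot,t_k)=f_k$, interpolate linearly in $t$, and keep $F$ constant in $t$ after $t_{k_0}$. ∎

**Discussion of Theorem 4.1.** Taking $\kappa$ proportional to $1/\varepsilon$ gives a residual $O(\Delta t^2/\varepsilon^2)$ outside a fraction $\varepsilon$ of the steps. Proposition 4.2, with $\delta=\kappa\Delta t$ and $k_0=\lfloor\ell/\delta\rfloor$ for $\kappa\ge\ell$, matches (4.1)–(4.2) up to factors depending on $n$ and $D/\ell$. Its examples vary rapidly in time, which Theorem 4.1 permits.

In case (M), the bounds contain no regularity modulus and no accurate initial point is needed. We make no claim about the output at a rejected step. Converting the residual into a distance requires an error bound, such as (2.3).

With the accurate start in part (ii), we have $\|d\|<\delta$ and $b=0$ at every step. The algorithm is then the scheme of [20], with the Jacobian evaluated at the new time, and we recover its $O(\Delta t^2)$ estimate.

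### 4.2. Smooth Data

For smooth data we can remove the exceptional steps. We localize the coefficients of a polynomial instead of a point, which makes rejections so rare that a short lead in time absorbs all of them.

Fix an order $q\ge2$ and $\alpha\in(0,1)$. Choose integers $p\ge4q/\alpha$ and $r>3q/(2(1-\alpha))$, and put

$$\delta=\Delta t^{q/2},\qquad M=\lceil\Delta t^{-\alpha}\rceil.$$

Then $\tau$ is a constant multiple of $\Delta t^q$, and $\eta$ is a constant multiple of $\Delta t^{3q/2}$.

**Lemma 4.3.** *Let $F$ be $C^\infty$ and let $w_t^*$ be a bounded selection of solutions. For small $\Delta t$ there are points $u_k$, and a partition of the indices into $O(\Delta t^{-\alpha/2})$ blocks of consecutive indices, with the following properties.*

*(a) $\operatorname{res}(u_k,t_k)\le\eta$, and the distance from $(u_k,t_k)$ to the graph of $w^*$ tends to zero with $\Delta t$, uniformly in $k$.*

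*(b) For each block there is a polynomial of degree less than $p$, with coefficient vector of norm at most $\Delta t^{-p}$, whose value at $t_k$ is within $\delta/8$ of $u_k$ for all $k$ in the block.*

*Proof.* Cover the graph of $w^*$ by cubes in $\mathbb R^n\times[0,1]$ of side $\Delta t^{\alpha/(4n+4)}$, each meeting the graph. We need $O(\Delta t^{-\alpha/4})$ cubes. On each cube, a Taylor polynomial $\tilde F$ of a sufficiently large fixed degree satisfies $\|F-\tilde F\|\le\eta/2$. Let $A$ be the set of points $(w,t)$ of the cube with

$$\operatorname{dist}(0,\tilde F(w,t)+\mathcal N_K(w))\le\eta/2.$$

This set contains the part of the graph in the cube, and its points have residual at most $\eta$.

All the sets $A$ belong to one semialgebraic family, whose parameters are the cube, $\eta$, and the coefficients of $\tilde F$. We use three standard facts [5]:

* A semialgebraic family has a semialgebraic selection.
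* A semialgebraic function of one variable is $C^p$ outside a finite set.
* The members of a semialgebraic family have a uniformly bounded number of connected components.

They give a function $\chi$ on the projection of $A$ to the time axis, with $(\chi(t),t)\in A$, and a constant $C$ independent of the parameters, such that the following holds. The function $\chi$ is $C^p$ near all but $C$ points of its domain. Each set $\{t:\mu\le\|\chi^{(p)}(t)\|_\infty<\mu'\}$, with $\mu'\le\infty$, is a union of at most $C$ intervals, on each of which one fixed component attains the norm.

If $\mu>0$, such an interval has length $O(\mu^{-1/p})$. Indeed, a $p$th divided difference of that component is at least $\mu/p!$ in absolute value, while $\chi$ is bounded.

Use the thresholds $0,1,2^p,2^{2p},\dots,2^{pl_*},\infty$, where $l_*=\lceil\log_2(1/\Delta t)\rceil$. The intervals of the last class have length $O(\Delta t)$ and contain $O(1)$ grid points. Treat these points, and the exceptional points of $\chi$, as separate pieces.

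Every other interval has length $O(2^{-l})$, and $\|\chi^{(p)}\|_\infty<2^{pl}$ on it, for some $0\le l\le l_*$. Divide it into $O(\delta^{-1/p})$ pieces on which a Taylor polynomial of degree $p-1$ approximates $\chi$ within $\delta/8$. On a piece with only one grid point, use a constant instead. A piece with two or more grid points has length at least $\Delta t$, and its polynomial is bounded on it. Lagrange interpolation then bounds the coefficients by $O(\Delta t^{1-p})$.

Over all cubes, the number of pieces is
$$O\big(\Delta t^{-\alpha/4}\,\delta^{-1/p}\log(1/\Delta t)\big)=O(\Delta t^{-\alpha/2}),$$
and they cover the grid. Repeatedly take a piece containing the first unassigned grid point, and let the unassigned grid points in that piece form a block, with $u_k=\chi(t_k)$. No piece is used twice. ∎

We now run the Localization Algorithm with

$$N=np,\quad B_0=B(0,\Delta t^{-p}),\quad\gamma=\frac{\delta}{8\sqrt p},\quad J=0,\quad\Lambda_1=\lceil2\Delta t^{-p}/\gamma\rceil,$$

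so that $m_0=O(\log(1/\Delta t))$.

**Buffered Tracking Algorithm.** Set $k=rM$. At each time $t_i$ with $i\ge(r-1)M$, as long as $t_k\le1$:

1. Let $G(w)$ be the value at $t_k$ of the polynomial of degree $r-1$ that interpolates $F(w,\cdot)$ at $t_i,t_{i-M},\dots,t_{i-(r-1)M}$.
2. Write the proposal of the Localization Algorithm as $(x^0,\dots,x^{p-1})$, and apply the Basic Step for time $t_k$ with $\hat z=\sum_lt_k^lx^l$.
3. If it accepts $y$, store $\bar w_{t_k}=y$ and increase $k$ by one.
4. Otherwise pass the normalization of $(g,t_kg,\dots,t_k^{p-1}g)$ to the Localization Algorithm.

Each step needs at most one LCP, $r$ Jacobians, $2r$ values of $F$, and $O((p^2+r)n^2)$ further operations. These counts do not depend on $\Delta t$.

**Theorem 4.4** (Any Order at Every Step). *Let $F$ be $C^\infty$ and let Assumption 2 hold. For all sufficiently small $\Delta t$, the buffered algorithm computes $\bar w_{t_k}$ before time $t_k$ for every $k\ge rM$, where $t_{rM}=O(\Delta t^{1-\alpha})$. Uniformly in these $k$:*

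*(i) $\operatorname{res}(\bar w_{t_k},t_k)=O(\Delta t^q)$.*

*(ii) Suppose $F$ is real analytic. In case (I) let $\Pi$ be the identity. In case (M) let $\Pi$ be any matrix such that, at each time, $\Pi w$ is the same for all solutions $w$. Then there is $\mu>0$, independent of $q$, such that*
$$\|\Pi(\bar w_{t_k}-w^*_{t_k})\|=O(\Delta t^{\mu q}).$$

*Proof.* As long as fewer than $M$ rejections have occurred, $1\le k-i\le M$. The interpolation error formula then shows that $G-F(\cdot,t_k)$ and its first two derivatives are
$$O((M\Delta t)^r)=o(\eta)$$
on bounded sets. Hence $G$ is a model at time $t_k$.

Next we check that $w^*_{t_k}$ and the point $u_k$ of Lemma 4.3 belong to $\Omega$. In case (M), both lie within $R/32+o(1)$ of $a_0$. In case (I), the anchor is the initial point or $\bar w_{t_{k-1}}$. By induction, (2.5), and uniform continuity of the path, it lies within $R/32+o(1)$ of $w^*_{t_k}$. Also $\|u_k-w^*_{t_k}\|=o(1)$ by Lemma 4.3(a). Thus Lemma 2.3 applies.

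At a rejection we have $g^T(\hat z-u_k)\ge\delta/4$. Replacing $u_k$ by the value of its block polynomial leaves a margin of $\delta/8$. The vector in step 4 has norm between $1$ and $\sqrt p$ before normalization. So (3.1) holds with the coefficient vector of that polynomial as target.

The target changes only when $k$ enters a new block. By Lemma 3.2(i), each complete epoch contains such a change. The number of rejections is therefore
$$O\big(\Delta t^{-\alpha/2}\log(1/\Delta t)\big)<M$$
for small $\Delta t$. The lead is never exhausted, and Lemma 2.3(ii) gives (i).

For (ii), we first note that $t\mapsto\Pi w_t^*$ is continuous and subanalytic. In case (M), its graph is a projection of the compact semianalytic set of solutions in $X=B(a_0,R)\times[0,1]$. In case (I), the graph of $w^*$ is compact, connected, and relatively open in the semianalytic solution set, so it is a connected component of that set. In this case let $X=\{(w,t):\|w-w_t^*\|\le R\}$.

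In both cases $X$ is compact and subanalytic, and it contains all pairs $(\bar w_{t_k},t_k)$. Let $P_K$ be the projection onto $K$. The functions

$$h_1(w,t)=\|w-P_K(w-F(w,t))\|,\qquad h_2(w,t)=\|\Pi(w-w_t^*)\|$$

are continuous and subanalytic on $X$, and $h_2$ vanishes wherever $h_1$ does. For such a pair, the Łojasiewicz inequality [3, Theorem 6.4] gives $h_2\le Ch_1^\mu$ with some $C,\mu>0$. Since $P_K$ is nonexpansive, $h_1\le\operatorname{res}$. Now apply (i). ∎

**Discussion of Theorem 4.4.** For an analytic monotone problem with unique solutions, any $q\ge2/\mu$ gives the $O(\Delta t^2)$ distance estimate of [20] at every step after start-up. The Jacobian may be singular along the entire path. For a strongly regular $C^\infty$ problem, (2.3) gives a distance $O(\Delta t^q)$, so $q>4$ exceeds the order in [4] with one LCP per step instead of two.

The price is smoothness in time, storage for $O(M)$ past samples and future outputs, and an LCP accuracy of $O(\Delta t^q)$. The constants in Lemma 4.3 may grow very rapidly with $n$ and $q$. They determine how small $\Delta t$ must be, but not the work per step.

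## 5. On-Line Nonlinear Programming

Consider

$$\min_x f(x,t)\quad\text{s.t.}\quad c(x,t)=0,\quad x\ge0, \tag{5.1}$$

with Lagrangean $\mathcal L=f+\lambda^Tc$. The Karush–Kuhn–Tucker (KKT) conditions have the form (2.1) with $w=(x,\lambda)$, $F=(\nabla_x\mathcal L,-c)$, and $K=\{(x,\lambda):x\ge0\}$. We suppose that $F$ satisfies Assumption 1, and we write $H=\nabla_{xx}\mathcal L$ and $C=\nabla_xc$ for the Hessian and the constraint Jacobian.

If $f$ is convex and $c$ is affine in $x$, then $F$ is monotone on $K$. This remains true with convex inequality constraints, whose multipliers are restricted in sign. Thus (M) holds for every convex program with a bounded selection of KKT pairs. Neither independent constraints nor a second-order condition is needed. If the data are analytic and the minimizer is unique, Theorem 4.4(ii) applies with $\Pi w=x$, even if the multipliers are nonunique or jump.

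For nonconvex problems, (I) is weaker than the conditions in [20].

**Proposition 5.1.** *Let $w_t^*=(x_t^*,\lambda_t^*)$ be a continuous path of KKT pairs of (5.1), and let*
$$V_t=\{d:d_i=0\text{ whenever }(\nabla_x\mathcal L(w_t^*,t))_i>0\}.$$
*Suppose that, for every $t$, $\lambda_t^*$ is the only multiplier for $x_t^*$ and $H(w_t^*,t)$ is positive definite on $V_t\cap\ker C(x_t^*,t)$. Then (I) holds.*

*Proof.* Fix $s\in[0,1]$. By Finsler's lemma, $H+\frac{\rho_s}2C^TC$ is positive definite on $V_s$ at $(w_s^*,s)$ for some $\rho_s$. In a small neighborhood of this point, the same holds for the averages $\bar H,\bar C$ over any segment in $w$, and the positive components of $\nabla_x\mathcal L$ stay bounded away from zero. Cover the path by finitely many such neighborhoods, let $\rho$ be the largest $\rho_s$, and take $R$ small.

If $v\in\mathcal T_t(y)$ and $y,y+\rho v\in B(w_t^*,R)$, then $\|v\|\le2R/\rho$. So the bounds that define $V_s$ are active at $y$. For two such pairs, the primal difference $\Delta x$ lies in $V_s$, and the multiplier block of $v-v'$ is $-\bar C\Delta x$. Therefore

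$$(v-v')^T(y-y')\ge\Delta x^T\bar H\Delta x\ge-\tfrac\rho2\|v-v'\|^2,$$

and the last inequality is strict if $\Delta x\ne0$. This gives the uniqueness and nonexpansiveness in Definition 2.1. For $v=v'=0$ it gives $\Delta x=0$, so isolation follows from uniqueness of the multiplier.

It remains to prove existence. The point $w_t^*$ solves the resolvent inclusion for $\zeta=w_t^*$. Eliminating the multiplier from its linearization leaves the matrix $H+\rho C^TC+I/\rho$, which is positive definite on $V_t\subseteq V_s$. This solution is therefore strongly regular [14, Theorem 3.1]. Robinson's theorem and compactness give $R'\le R$ such that a solution exists in $B(w_t^*,R)$ for all $t$ and all $\zeta\in B(w_t^*,R')$. Nonexpansiveness places it in $B(w_t^*,R')$. ∎

The subproblem has an augmented Lagrangean form. Let $z=(\bar x,\bar\lambda)$, $G=F(\cdot,t)$, and $r_\epsilon=0$. The multiplier block of (2.6) reads
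$$\Delta\lambda\in\rho\hat c+\delta\,\partial\|\hat c\|_1,\qquad \hat c=c+C\Delta x.$$
Hence (2.6) is the stationarity condition of

$$\min_{\Delta x\ge-\bar x}\ \nabla_x\mathcal L^T\Delta x+\tfrac12\Delta x^TH\Delta x+\tfrac\rho2\|\hat c\|^2+\delta\|\hat c\|_1+\tfrac1{2\rho}\|\Delta x-\pi(\Delta x)\|^2.$$

Here $\rho$ does not depend on $\Delta t$, whereas the scheme in [20, Section 5] takes a penalty of order $1/\Delta t$. We do not claim that a fixed number of relaxation sweeps solves this problem to the required accuracy.

## 6. Example

Consider the convex program

$$\min\ \tfrac14w_1^4-(t-\tfrac12)w_1+(t-\tfrac13)w_2\quad\text{s.t.}\quad0\le w_2\le1.$$

The first component of the solution is $(t-\frac12)^{1/3}$, which is not Lipschitz. The second jumps from $1$ to $0$ at $t=\frac13$. Strong regularity fails at both $t=\frac13$ and $t=\frac12$. The unmodified linearization at $w_1=0$ has no solution for any $t\ne\frac12$.

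Condition (M) holds and the path has length less than $3$, so Theorems 4.1 and 4.4 apply on all of $[0,1]$. Since $|w_1-(t-\frac12)^{1/3}|^3\le4\operatorname{res}(w,t)$, the buffered algorithm with $q=6$ tracks the first component with error $O(\Delta t^2)$ through the singular time.

## 7. Conclusions and Future Work

Under Assumption 2, one LCP per time step suffices without strong regularity. For paths of finite length, the residual is of second order outside a prescribed fraction of the steps. For $C^\infty$ data it is of any prescribed order at every step after start-up, and so is the distance when the data are analytic and the solution is unique.

The analysis is in exact arithmetic, and we have not tested the algorithms numerically. The best dependence on the dimension in (4.1)–(4.2) remains open. So does the extension to nonconvex programs whose multipliers jump, which Assumption 2 does not cover.
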